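\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{e}_{\alpha,n}}
\newcommand{\Dh}{\widehat{D}_{\alpha,n}}
\newcommand{\bl}{\underline{b}_{\alpha}}
\newcommand{\bu}{\overline{b}_{\alpha}}

\begin{document}
\title{On Bahadur Slopes of Power Divergence Statistics
under Optimal Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous hypothesis is tested by a power divergence statistic of order
$\alpha$ against a fixed alternative with finite information divergence $D$.
There are $n$ observations and at most $k$ quantization cells, which may be
chosen with knowledge of the alternative. For every $\alpha>1$ the optimal
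Bahadur slope is evaluated exactly as a function of
$\kappa=\lim n^{1/\alpha-1}\ln k$. If all cell probabilities tend to zero, the
optimal slope vanishes precisely when $\kappa=0$, and it tends to the
Neyman--Pearson value $D$ as $\kappa\to\infty$. The critical number of cells for
Pearson's statistic is thus exponential in $\sqrt n$. For $\kappa>0$ there are
cells for which the known superiority of the likelihood ratio statistic is
reversed. For $0<\alpha<1$ the optimal slope is $D$ as soon as $k/n\to\infty$.
Below these thresholds, the largest ratio of $D$ to the optimal slope among
alternatives with likelihood ratio at most $K$ is $\ln\ln K+O(1)$, for every
positive order $\alpha\neq1$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} that must decide whether independent signals
$Y_1,\dots,Y_n$ come from a source $Q$ makes two choices. It chooses a
quantizer, that is, a finite partition $\pi$ of the signal space into cells
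$A_j$ with probabilities $q_j=Q(A_j)>0$. It also chooses a statistic that compares
the cell counts $X_j$ with the distribution $Q_\pi=(q_j)$. The usual candidates
are the power divergence statistics
\[
\Dh=D_\alpha(\widehat P_n,Q_\pi),\qquad \widehat P_n=(X_j/n),\qquad\alpha>0,
\]
where $D_\alpha(R,Q_\pi)=\sum_jq_j\phi_\alpha(r_j/q_j)$ and
\[
\phi_\alpha(t)=\frac{t^\alpha-\alpha(t-1)-1}{\alpha(\alpha-1)}\quad(\alpha\ne1),
\qquad\phi_1(t)=t\ln t-t+1 .
\]
The orders $2$, $1$ and $1/2$ give the Pearson, likelihood ratio and
Freeman--Tukey statistics. At a fixed power against an alternative $P$, the
exponential rate of decay of the level is the Bahadur slope. No test has a slope
above the information divergence $D=D_1(P,Q)$, and suitable quantizers bring
the likelihood ratio statistic arbitrarily close to this bound.

The other orders have mostly been compared with order $1$ on a quantizer given
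in advance. Hoeffding \cite{Hoe} treated Pearson's statistic with fixed cells,
and Quine and Robinson \cite{QR} with a growing number $k$ of cells.
Harremo\"es and Vajda \cite{HV08,HV10} treated the whole family. According to
\cite{HV10}, each order $\alpha>1$ has slope zero, and so is infinitely less
efficient than order $1$, when the cells are equiprobable, $k\to\infty$,
$D_\alpha(P,Q)<\infty$ and
\begin{equation}
k^{2-1/\alpha}\ln n=o(n).\label{old}
\end{equation}
For $0<\alpha<1$, regular cells and $k\ln n=o(n)$, they found the slope to be
the R\'enyi divergence of order $\alpha$. Further large deviation results for
growing $k$ are due to Kallenberg \cite{Kal}, Huang and Meyn \cite{HM} and
Mirakhmedov \cite{Mir}. The choice of cells has been studied by means of
approximate slopes \cite{Spr} and local power \cite{MPV}.

The model of \cite{HV10} admits unequal cells. This leads to two questions: how
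far can (\ref{old}) be relaxed when the cells are unequal, and how much
inefficiency remains when each statistic is given its own best quantizer? For a
continuous $Q$ and a fixed $P$ with $0<D<\infty$ we prove the following.

\begin{enumerate}
\item For $\alpha>1$ the optimal slope with at most $k$ cells is determined for
every value of $\kappa=\lim n^{1/\alpha-1}\ln k$ (Theorem~\ref{main}). In
particular, all quantizers with $\max_jq_j\to0$ give slope zero as long as
\begin{equation}
\ln k=o(n^{1-1/\alpha}).\label{new}
\end{equation}
\item Condition (\ref{new}) is sharp. If $\kappa>0$, there are interval cells of
comparable lengths for which order $\alpha$ has a positive slope while the level
of the likelihood ratio test tends to one (Proposition~\ref{reverse}). If
$\kappa=\infty$, the optimal slope is $D$. For $0<\alpha<1$ it is $D$ already
when $k/n\to\infty$.
\item Assume (\ref{new}) if $\alpha>1$, and $k=o(n)$ if $\alpha<1$. The largest
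ratio of $D$ to the optimal slope, over the alternatives with $dP/dQ\le K$, is
$\ln\ln K+O(1)$ (Theorem~\ref{worst}). In this sense the orders above and below
$1$ are equally efficient.
\end{enumerate}
The optimal quantizers depend on $P$. Section~VI shows that the guarantee in
item 3 is also met by a test that does not depend on $P$. The Appendix identifies
the ideas taken from earlier work.

\section{Basic model}

The following assumptions are in force throughout.

\begin{description}
\item[\textbf{A1:}] $Q$ is the Lebesgue measure on $[0,1]$, and $P$ has a density
$f$ with $0<D=\int f\ln f\,dQ<\infty$.
\item[\textbf{A2:}] A sequence of integers $k=k_n\to\infty$ is given. We do not
require $k\le n$.
\end{description}
Any continuous hypothesis on the real line is reduced to this $Q$ by its
distribution function. Cells are Borel sets. We write
\[
p_j=P(A_j),\qquad P_\pi=(p_j),\qquad t_j=p_j/q_j,\qquad\ell_j=\ln(1/q_j),
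\]
as well as $P[h]=\int h\,dP$ and $D_\alpha(P,Q)=Q[\phi_\alpha(f)]$. The divergence
of $(r,1-r)$ from $(q,1-q)$ is denoted by $d_\alpha(r,q)$. It is strictly
decreasing in $r\in[0,q]$ and strictly increasing in $r\in[q,1]$. The statistic
$\Dh$ is an affine function of
\[
T=\sum_jX_j^\alpha q_j^{1-\alpha},
\]
increasing for $\alpha>1$ and decreasing for $\alpha<1$.

\begin{definition}
A sequence of quantizers $\Pi=(\pi_n)$ is \emph{admissible} if $\pi_n$ has at most
$k_n$ cells for all large $n$. An admissible sequence is \emph{fine} if
$\max_jq_j\to0$. It is \emph{regular} if, for some $\varrho>0$ and all large $n$,
$\pi_n$ consists of exactly $k$ intervals with
$\varrho/k\le q_j\le1/(\varrho k)$.
\end{definition}

Regular sequences are fine and satisfy the regularity assumption of \cite{HV10}.

\begin{definition}
Fix a power $0<\mathsf p<1$ and let
\[
\err=\min\bigl\{Q^n(\Dh\ge y):\ P^n(\Dh\ge y)\ge\mathsf p\bigr\},
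\]
where $\Dh$ is computed from $\pi_n$. The \emph{lower} and \emph{upper slopes}
$\bl(P,\Pi)$ and $\bu(P,\Pi)$ are the lower and upper limits of $-n^{-1}\ln\err$.
If both have the same supremum over a class of sequences, this number is the
\emph{optimal slope} in the class.
\end{definition}

\paragraph*{Convention}
The index $n$ is suppressed in $k$, $q_j$, $p_j$ and similar symbols. An event is
\emph{typical} if its $P^n$-probability tends to one, and $o_P(1)$ refers to
$P^n$. A step function is constant on each of finitely many intervals. None of
the results depends on $\mathsf p$.

For all large $n$ the definition of $\err$ gives
\begin{align}
\err&\le Q^n(\Dh\ge y_n)\quad\text{if }\{\Dh\ge y_n\}\text{ is typical},\label{R1}\\
\err&\ge Q^n(\Dh\ge y_n)\quad\text{if }\{\Dh\le y_n\}\text{ is typical}.\label{R2}
\end{align}
We use three standard facts \cite{DZ}. Stein's lemma gives $\bu(P,\Pi)\le D$. A
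type $R$ with at most $m$ positive coordinates satisfies
\begin{equation}
(n+1)^{-m}e^{-nD_1(R,Q_\pi)}\le Q^n(\widehat P_n=R)\le e^{-nD_1(R,Q_\pi)}.\label{types}
\end{equation}
Finally, the Donsker--Varadhan formula states that
\begin{equation}
D=\sup_h\bigl\{P[h]-\ln Q[e^h]\bigr\}\label{DV}
\end{equation}
over bounded Borel functions $h$. By dominated convergence, step functions
suffice in (\ref{DV}).

\section{Fixed quantizers}

This section deals with quantizers that do not change with $n$. For $\alpha>0$ put
\[
B_\alpha(P,\pi)=\min\bigl\{D_1(R,Q_\pi):D_\alpha(R,Q_\pi)\ge D_\alpha(P_\pi,Q_\pi)\bigr\},
\qquad B_\alpha(P)=\sup_\pi B_\alpha(P,\pi).
\]
Then $0<B_\alpha(P)\le B_1(P)=D$.

\begin{lemma}\label{fixed}
The constant sequence $\pi_n=\pi$ has lower slope at least $B_\alpha(P,\pi)$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta=D_\alpha(P_\pi,Q_\pi)$ and $\delta>0$. The event
$\{\Dh\ge\Delta-\delta\}$ is typical, and there are polynomially many types. By
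(\ref{R1}) and (\ref{types}), the lower slope is at least the minimum of
$D_1(R,Q_\pi)$ subject to $D_\alpha(R,Q_\pi)\ge\Delta-\delta$. By compactness
this minimum tends to $B_\alpha(P,\pi)$ as $\delta\downarrow0$.
\end{IEEEproof}

For $\alpha>1$ the minimum is explicit. Let $\pi$ have at least two cells and let
$q=\min_jq_j$. For $r\in[q,1]$, let $R^r$ give mass $r$ to one smallest cell and
be proportional to $Q_\pi$ on the others. Then
$D_\beta(R^r,Q_\pi)=d_\beta(r,q)$ for all $\beta>0$.

\begin{lemma}\label{spike}
Let $\alpha>1$. For each distribution $R$ on the cells there is a unique
$r\in[q,1]$ with $d_\alpha(r,q)=D_\alpha(R,Q_\pi)$, and
$D_1(R,Q_\pi)\ge d_1(r,q)$. If equality holds and $r>q$, the ratios $r_j/q_j$
take exactly two values, the larger one on cells of total $Q$-probability $q$. In
particular,
\begin{equation}
B_\alpha(P,\pi)=d_1(r,q),\quad\text{where }r\in[q,1]\text{ solves }
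d_\alpha(r,q)=D_\alpha(P_\pi,Q_\pi).\label{Bform}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume $R\ne Q_\pi$ and put $s_j=r_j/q_j$. Since $D_1(R,Q_\pi)\le\ln(1/q)$, there
is $\rho\in(q,1]$ with $d_1(\rho,q)=D_1(R,Q_\pi)$. Put $s_+=\rho/q$ and
$s_-=(1-\rho)/(1-q)$. It is enough to show
\begin{equation}
D_\alpha(R,Q_\pi)\le d_\alpha(\rho,q),\label{sp}
\end{equation}
with equality only if all $s_j\in\{s_-,s_+\}$. In that case $\sum_jq_js_j=1$
forces the value $s_+$ to have $Q$-probability $q$.

Consider the binary channel that outputs $1$ with probability $q/q_j$ on cell $j$
and outputs $0$ otherwise. Data processing gives $d_1(qs_j,q)\le d_1(\rho,q)$, so
$s_j\le s_+$ for each $j$. If $\rho=1$, then $\sum_jq_js_j^\alpha\le s_+^{\alpha-1}$
is (\ref{sp}), with the stated equality case.

If $\rho<1$, the strict convexity of $\phi_1$ allows us to choose a constant $c$
and an affine function $l$ such that $h=\phi_\alpha-c\phi_1-l$ satisfies
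$h(s_-)=h'(s_-)=h(s_+)=0$. By Rolle's theorem $h''(\tau)=0$ for some
$\tau\in(s_-,s_+)$. As $th''(t)=t^{\alpha-1}-c$ is strictly increasing, $h$ is
strictly concave on $[0,\tau]$ and convex on $[\tau,s_+]$. Hence $h<0$ on
$[0,s_+]$ except at $s_-$ and $s_+$. Now
\[
D_\alpha(R,Q_\pi)-d_\alpha(\rho,q)=\sum_jq_jh(s_j)-qh(s_+)-(1-q)h(s_-)
=\sum_jq_jh(s_j)
\]
proves (\ref{sp}) and its equality case. The distribution $R^r$ attains the value
in (\ref{Bform}).
\end{IEEEproof}

For a given number of cells, (\ref{Bform}) is a continuous function of
$(P_\pi,Q_\pi)$ on the set where $q>0$.

\section{Optimal slopes}

We now let the quantizer depend on $n$. For a Borel function $w:[0,1]\to[0,1]$ put
\[
\Lambda_w(\theta)=\ln Q[e^{\theta w}],\qquad
I_w(y)=\sup_{\theta\ge0}\{\theta y-\Lambda_w(\theta)\}.
\]
The function $I_w$ is nondecreasing and lower semicontinuous, and it vanishes
exactly for $y\le Q[w]$. For $\alpha>1$ and $0\le\kappa<\infty$ define
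\begin{equation}
\Psi_\kappa(w)=\inf_{0\le x\le1}\bigl\{\kappa x+I_w(P[w]-x^\alpha)\bigr\},\qquad
\Phi_\kappa=\Phi_{\alpha,\kappa}(P)=\sup_w\Psi_\kappa(w),\label{Phi}
\end{equation}
and let $\Phi_\infty=D$. In (\ref{Phi}), $w$ describes the sizes of the cells and
$\kappa x$ is the cost of overloading one cell. The section leads to
Theorem~\ref{main}, for which we need four lemmas.

\begin{lemma}\label{prop}
For $0\le\kappa\le\kappa'<\infty$ we have $0\le\Phi_\kappa\le\min\{\kappa,D\}$ and
$0\le\Phi_{\kappa'}-\Phi_\kappa\le\kappa'-\kappa$. If $\kappa>0$ and $P[w]>Q[w]$,
then $\Psi_\kappa(w)>0$, so $\Phi_\kappa>0$. Further, $\Phi_\kappa\to D$ as
$\kappa\to\infty$. The supremum in (\ref{Phi}) may be restricted to positive step
functions.
\end{lemma}

\begin{IEEEproof}
By (\ref{DV}), $\sup_wI_w(P[w])=D$. The choices $x=1$ and $x=0$ give the first
bound, and $x\le1$ gives the second. If $b<I_w(P[w])$, then
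$I_w(P[w]-x_0^\alpha)>b$ for some $x_0>0$, whence
$\Psi_\kappa(w)\ge\min\{b,\kappa x_0\}$ for all $\kappa$. This proves the
positivity and the limit.

If $b<\Psi_\kappa(w)$, the compactness of $[0,1]$ yields $\Theta,\delta>0$ such that
\begin{equation}
\min_{0\le x\le1}\ \max_{0\le\theta\le\Theta}
\bigl\{\kappa x+\theta(P[w]-2\delta-x^\alpha)-\Lambda_w(\theta)\bigr\}>b.\label{minmax}
\end{equation}
The left side is a lower bound for $\Psi_\kappa(w)$ and is continuous under almost
everywhere convergence of $w$. This gives the last assertion.
\end{IEEEproof}

Let $\alpha\ne1$ and let $w$ be a step function with values $w^{(i)}\in(0,1]$ on
intervals $E_i$. Cut $E_i$ into $k^{(i)}$ equal intervals, where
\[
\sum_ik^{(i)}=k,\qquad k^{(i)}/k\longrightarrow\gamma\,Q(E_i)\,(w^{(i)})^{1/(\alpha-1)}
\]
and $\gamma$ is the normalizing constant. This defines a regular sequence $\Pi^w$.
If $w_j$ is the value of $w$ on cell $j$, then uniformly in $j$
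\begin{equation}
q_j^{1-\alpha}=(\gamma k)^{\alpha-1}w_j\,(1+o(1)).\label{sizes}
\end{equation}

\begin{lemma}\label{direct}
(i) If $\alpha>1$ and $\liminf n^{1/\alpha-1}\ln k\ge\kappa$ with $0<\kappa<\infty$,
then $\bl(P,\Pi^w)\ge\Psi_\kappa(w)$.

(ii) If $\alpha<1$ and $k/n\to\infty$, then $\bl(P,\Pi^w)\ge I_v(P[v])$, where $v=1-w$.
\end{lemma}

\begin{IEEEproof}
Put $\bar w=n^{-1}\sum_iw(Y_i)$, $\mu=P[w]$ and $Z=n^{-1}\sum_jX_j^\alpha w_j$. By
(\ref{sizes}), $V=T/(n(\gamma k)^{\alpha-1})$ equals $(1+o(1))Z$, uniformly in the
sample. Let $N=\sum_j(X_j-1)^+$ be the number of observations that fall into an
already occupied cell. For $0\le\theta\le\Theta$ and $C=e^\Theta/\varrho$,
\begin{equation}
\mathsf E_Q\bigl[e^{\theta n\bar w}1_{\{N\ge m\}}\bigr]\le
\binom nm\Bigl(\frac{Cn}k\Bigr)^me^{n\Lambda_w(\theta)}.\label{joint}
\end{equation}
Indeed, fix $m$ indices at which an occupied cell is to be hit, and condition
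successively on the past. The occupied cells have probability at most
$n/(\varrho k)$, so each of these indices contributes a factor at most $Cn/k$.
Every other index contributes $e^{\Lambda_w(\theta)}\ge1$.

(i) The function $s\mapsto(s+1)^\alpha-s-1$ is convex and vanishes at $0$, so it is
superadditive on $[0,\infty)$. Therefore
\[
\bar w\le Z\le\bar w+(N+1)^\alpha/n .
\]
Let $b<\Psi_\kappa(w)$, so that $b<\kappa$, and take $\Theta,\delta$ from
(\ref{minmax}). The event $\{V\ge\mu-\delta\}$ is typical. For large $n$ it implies
$\bar w+(N+1)^\alpha/n\ge\mu-2\delta$. Let $m\ge0$ be an integer with
$x=(m+1)n^{-1/\alpha}\le1$. Uniformly in such $m$,
\[
\binom nm(Cn/k)^m\le(Cn^2/k)^m\le e^{-n\kappa x+o(n)} .
\]
Markov's inequality, (\ref{joint}) and (\ref{minmax}) thus give
\[
Q^n(N=m,\ \bar w\ge\mu-2\delta-x^\alpha)\le e^{-nb+o(n)} .
\]
Also $Q^n(N+1>n^{1/\alpha})\le e^{-n\kappa+o(n)}$, by (\ref{joint}) with
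$\theta=0$. Adding these at most $n+1$ bounds and using (\ref{R1}), we obtain
$\bl\ge b$.

(ii) Here $\bar w-N/n\le Z\le\bar w$, and the test rejects for small $V$. For
$\delta>0$ the event $\{V\le\mu+\delta\}$ is typical. For large $n$ it implies
$N\ge\delta n$ or $1-\bar w\ge P[v]-3\delta$. By (\ref{joint}) the first event has
$Q^n$-probability at most $2^n(Cn/k)^{\delta n}$, which decays faster than any
exponential. By Chernoff's bound the second has probability at most
$\exp\{-nI_v(P[v]-3\delta)\}$. Let $\delta\downarrow0$.
\end{IEEEproof}

The converse must cover cells of arbitrary shapes and sizes. In the next two
lemmas $\alpha>1$, the sequence $\Pi$ is admissible, and
\begin{equation}
\limsup n^{1/\alpha-1}\ln k<\kappa<\infty,\qquad L=\kappa n^{1-1/\alpha}.\label{L}
\end{equation}
Both lemmas hold, with the same proofs, when $n$ runs through a subsequence.

\begin{lemma}\label{small}
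We have $\sum_{\ell_j>L}p_j\ell_j\to0$. For each $\eps>0$ it is typical that all
cells with $\ell_j\ge\eps n$ are empty. If $a_n\to\infty$, then
$\sum_{\ell_j\ge a_n}(p_j\ell_j)^\alpha\to0$.
\end{lemma}

\begin{IEEEproof}
Cells with $p_j=0$ can be omitted. Put $c_j=\int_{A_j}f\ln^+f\,dQ$. Jensen's
inequality gives $p_j\ln t_j\le c_j$, that is,
\begin{equation}
p_j\ell_j\le c_j+p_j\ln(1/p_j).\label{cj}
\end{equation}
For some $\rho>0$ and all large $n$ we have $\ln k\le(1-\rho)L$. Let $E$ be the union
of the cells with $\ell_j>L$. Then $Q(E)\le ke^{-L}\to0$, hence $P(E)\to0$. These
cells satisfy $\rho\ell_j\le\ell_j-\ln k$, and there are at most $k$ of them. By
(\ref{cj}) and the concavity of the logarithm,
\[
\rho\sum_{\ell_j>L}p_j\ell_j\le\sum_{\ell_j>L}\Bigl(c_j+p_j\ln\frac1{kp_j}\Bigr)
\le\int_Ef\ln^+f\,dQ+P(E)\ln\frac1{P(E)}\longrightarrow0 .
\]
Since $L=o(n)$, the expected number of observations in cells with
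$\ell_j\ge\eps n$ is eventually at most $\eps^{-1}\sum_{\ell_j>L}p_j\ell_j$. This
proves the second assertion.

Over the cells with $\ell_j\ge a_n$, both $\max c_j$ and $\max p_j$ tend to zero,
because $f\ln^+f$ and $f$ are integrable. The third assertion follows from
(\ref{cj}) and
\[
\sum c_j^\alpha\le Q[f\ln^+f]\max c_j^{\alpha-1},\qquad
\sum\bigl(p_j\ln(1/p_j)\bigr)^\alpha\le\max p_j^{\alpha-1}\ln^\alpha(1/p_j).
\]
\end{IEEEproof}

\begin{lemma}\label{converse}
Suppose that $\pi_n$ has a cell of $Q$-probability $e^{-\lambda_n}$, where
$\lambda_n\to\infty$ and $\lambda_n/n\to0$. Then $\bu(P,\Pi)\le\Phi_\kappa$.
\end{lemma}

\begin{IEEEproof}
Fix $0<\eps<1$ and let
\[
J=\{j:\lambda_n/2\le\ell_j\le\eps n\},\qquad J_0=\{j\in J:\ell_j\le L\}.
\]
For large $n$ the given cell belongs to $J$. Let $W$ be the maximum of
$q_j^{1-\alpha}(L/\ell_j)^\alpha$ over $J$, attained at $j^*$, and put
\[
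v_j=q_j^{1-\alpha}/W,\qquad V=\frac T{nW}=\frac1n\sum_jX_j^\alpha v_j .
\]
Then
\begin{equation}
v_j\le(\ell_j/L)^\alpha=n^{1-\alpha}(\ell_j/\kappa)^\alpha\quad\text{for }j\in J,
\text{ with equality at }j^*.\label{v}
\end{equation}
Let $w_n$ equal $v_j$ on $A_j$ for $j\in J_0$, and $0$ elsewhere. By (\ref{v}),
$0\le w_n\le1$. Put $\mu_n=P[w_n]$.

\emph{Step 1: the event $\{V\le\mu_n+\eps\}$ is typical.} Cells with
$\ell_j>\eps n$ are typically empty. Since
$W\ge e^{(\alpha-1)\lambda_n}(L/\lambda_n)^\alpha$, the cells with
$\ell_j<\lambda_n/2$ contribute to $V$ at most
\[
n^{\alpha-1}e^{(\alpha-1)\lambda_n/2}/W\le
(\lambda_n/\kappa)^\alpha e^{-(\alpha-1)\lambda_n/2}\longrightarrow0 .
\]
By (\ref{v}), the cells in $J\setminus J_0$ contribute at most
$\kappa^{-\alpha}\bigl(\sum_{\ell_j>L}X_j\ell_j/n\bigr)^\alpha$. This is $o_P(1)$
by Lemma~\ref{small}. The cells in $J_0$ contribute
\begin{equation}
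\frac1n\sum_iw_n(Y_i)+\frac1n\sum_{j\in J_0}(X_j^\alpha-X_j)v_j,\label{J0}
\end{equation}
and the first term is $\mu_n+o_P(1)$ by Chebyshev's inequality.

For the second term, let $X$ and $X'$ be binomial with parameters $(n,p)$ and
$(n-1,p)$, and put $\nu=np$, $s=\max\{1,\nu\}$. Since $1+X'\le se^{X'/s}$,
\[
\mathsf EX^\alpha=\nu\,\mathsf E(1+X')^{\alpha-1}
\le\nu s^{\alpha-1}\exp\{\nu(e^{(\alpha-1)/s}-1)\}
\le\nu s^{\alpha-1}\exp\{(e^{\alpha-1}-1)\nu/s\}.
\]
Given $\delta>0$, the right side is at most $(1+\delta)\nu$ for small $\nu$ and at
most a constant times $\nu^\alpha$ for all other $\nu$. Hence
$\mathsf E(X^\alpha-X)\le\delta\nu+C_\delta\nu^\alpha$. The second term of
(\ref{J0}) is nonnegative, and by (\ref{v}) its mean is at most
$\delta+C_\delta\kappa^{-\alpha}\sum_{J_0}(p_j\ell_j)^\alpha$. Lemma~\ref{small}
shows that this term is $o_P(1)$.

\emph{Step 2: a lower bound for $Q^n(V\ge\mu_n+\eps)$.} By (\ref{Phi}) there is
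$x_n\in[0,1]$ such that
\[
\kappa x_n+I_n\le\Phi_\kappa+\eps,\qquad\text{where }I_n=I_{w_n}(y_n),\quad
y_n=\mu_n-x_n^\alpha .
\]
Put $\xi_n=x_n+(3\eps)^{1/\alpha}$ and $m=\lceil\kappa\xi_nn/\ell_{j^*}\rceil$. Then
$m=o(n)$. The event that $Y_1,\dots,Y_m$ all fall into cell $j^*$ has
$Q^n$-probability
\begin{equation}
e^{-m\ell_{j^*}}\ge e^{-n(\kappa\xi_n+\eps)}.\label{plant}
\end{equation}
Let $S=\sum_{i>m}w_n(Y_i)$. Nonnegative integers satisfy
$(a+b)^\alpha\ge a^\alpha+b$. On this event, (\ref{v}) therefore gives
\begin{equation}
V\ge m^\alpha v_{j^*}/n+S/n\ge\xi_n^\alpha+S/n\ge x_n^\alpha+3\eps+S/n.\label{Vlow}
\end{equation}

The function $\theta\mapsto\theta(y_n-\eps)-\Lambda_{w_n}(\theta)$ on $[0,\infty)$
vanishes at $0$ and is at most $I_n-\theta\eps$. So it has a maximizer
$\theta_n\le I_n/\eps=O(1)$. The number $\sigma_n=\Lambda'_{w_n}(\theta_n)$ is at
least $y_n-\eps$, with equality if $\theta_n>0$. Thus
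$0\le\theta_n\sigma_n-\Lambda_{w_n}(\theta_n)\le I_n$. If the observations had the
density $\exp\{\theta_nw_n-\Lambda_{w_n}(\theta_n)\}$, then $S$ would have mean
$(n-m)\sigma_n$ and variance at most $n/4$. Chebyshev's inequality and a change of
measure give
\begin{equation}
Q^n\bigl(|S-(n-m)\sigma_n|\le\sqrt n\bigr)\ge\tfrac34\,e^{-nI_n-\theta_n\sqrt n}.\label{tilt}
\end{equation}
For large $n$ this event implies $S/n\ge y_n-2\eps$.

The events in (\ref{plant}) and (\ref{tilt}) are independent, and by (\ref{Vlow})
they jointly imply $V\ge\mu_n+\eps$. Step 1 and (\ref{R2}) now yield
$\bu\le\Phi_\kappa+2\eps+\kappa(3\eps)^{1/\alpha}$. Let $\eps\downarrow0$.
\end{IEEEproof}

\begin{theorem}\label{main}
Assume \textbf{A1} and \textbf{A2}.

(i) Let $\alpha>1$ and $n^{1/\alpha-1}\ln k\to\kappa\in[0,\infty]$. The optimal slope
among regular sequences and the optimal slope among fine sequences are both equal
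to $\Phi_{\alpha,\kappa}(P)$. This number is zero if and only if $\kappa=0$. The
optimal slope among all admissible sequences is
\[
\max\{B_\alpha(P),\ \Phi_{\alpha,\kappa}(P)\}.
\]

(ii) Let $0<\alpha<1$ and $k/n\to\infty$. The optimal slope in each of the three
classes is $D$.
\end{theorem}

\begin{IEEEproof}
Part (ii) follows from Lemma~\ref{direct}(ii), (\ref{DV}) and Stein's lemma, since
every step function has the form $\theta v+\text{const}$ with $\theta\ge0$ and
$0\le v<1$. In (i), the lower bounds follow from Lemmas~\ref{fixed}, \ref{prop} and
\ref{direct}. For $\kappa=\infty$ the upper bound is Stein's lemma.

Let $\kappa<\infty$ and let $\Pi$ be admissible. Then (\ref{L}) holds with any
$\kappa'>\kappa$ in place of $\kappa$. Pass to a subsequence along which
$-n^{-1}\ln\err\to\bu(P,\Pi)$ and
\[
\eta_n=\min_j\max\{q_j,\ \ell_j/n\}
\]
converges.

\emph{Case 1: $\eta_n\to0$.} Lemma~\ref{converse} gives $\bu\le\Phi_{\kappa'}$ for
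all $\kappa'>\kappa$, so $\bu\le\Phi_\kappa$ by Lemma~\ref{prop}. A fine sequence
always falls under this case, because its largest cell has $q_j\to0$ and
$\ell_j\le\ln k=o(n)$.

\emph{Case 2: $\eta_n\ge\eta>0$ eventually.} We show $\bu\le B_\alpha(P)$. Call a
cell large if $q_j\ge\eta$. All other cells have $\ell_j\ge\eta n$. Their total
probability tends to zero under $Q$ and $P$, and they are typically empty by
Lemma~\ref{small}. Along a further subsequence, the number $m$ of large cells is
constant and their probabilities converge to distributions $P^*$ and $Q^*$. Put
$q=\min_jq_j^*$.

Among samples confined to the large cells, $T$ is greatest when all observations
fall into the smallest of them. By (\ref{R2}),
\begin{equation}
\bu\le\ln(1/q).\label{vertex}
\end{equation}
This settles $m=1$. For $m\ge2$, let $r^*\in[q,1]$ solve
$d_\alpha(r^*,q)=D_\alpha(P^*,Q^*)$. Merge the cells that are not large into one of
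the large cells. Applying (\ref{Bform}) to these quantizers and passing to the
limit, we get $d_1(r^*,q)\le B_\alpha(P)$. If $r^*=1$, then (\ref{vertex})
completes the proof.

Otherwise let $r^*<r<1$, and take types $R_n$ on the large cells that converge to
the distribution $R^r$ formed from $Q^*$. Then $\Dh=d_\alpha(r^*,q)+o_P(1)$, whereas
$D_\alpha(R_n,Q_{\pi_n})\to d_\alpha(r,q)>d_\alpha(r^*,q)$. By (\ref{R2}) and
(\ref{types}), $\bu\le d_1(r,q)$. Let $r\downarrow r^*$.
\end{IEEEproof}

For $\kappa=0$ the theorem says that nothing is gained by letting the quantizer
depend on $n$. The next proposition shows that efficiency is then lost at all but
some very special alternatives. Since $\Phi_\kappa\le\kappa$, the same is true for
every $\kappa<D$.

\begin{proposition}
Let $\alpha>1$. Then $B_\alpha(P)=D$ if and only if, up to a null set, $f$ takes
exactly two values and the larger one is taken on a set of measure at most $1/2$.
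\end{proposition}

\begin{IEEEproof}
Sufficiency follows from (\ref{Bform}), applied to the two level sets of $f$.
Conversely, let $B_\alpha(P,\pi^{(i)})\to D$, and let $q^{(i)}$ be the least cell
probability of $\pi^{(i)}$. Suppose $q^{(i)}\to0$ along a subsequence. By
Lemma~\ref{fixed} we can choose increasing sample sizes $n_i$ so large that
$\pi^{(i)}$ has at most $n_i$ cells, $\ln(1/q^{(i)})\le\sqrt{n_i}$, and the level at
sample size $n_i$ is at most $e^{-n_iD/2}$. This contradicts Lemma~\ref{converse}
with $k_n=n$ and $\kappa=D/4$.

We may therefore assume that the number of cells is constant and that the cell
probabilities converge to $P^*$ and $Q^*$, with $0<q=\min_jq_j^*\le1/2$. Define $r^*$
as in the preceding proof. By (\ref{Bform}) and data processing,
$d_1(r^*,q)=D\ge D_1(P^*,Q^*)$. So $P^*$ gives equality in Lemma~\ref{spike}, and
$D_1(P^*,Q^*)=D$. Let $f_i$ be obtained by averaging $f$ over the cells of
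$\pi^{(i)}$. Then
\[
Q[f\ln(f/f_i)]=D-D_1(P_{\pi^{(i)}},Q_{\pi^{(i)}})\longrightarrow0,
\]
and Pinsker's inequality gives $f_i\to f$ in $L^1$. Thus $f$ has under $Q$ the law
that $p_j^*/q_j^*$ has under $Q^*$. The equality case of Lemma~\ref{spike} describes
this law.
\end{IEEEproof}

For $\kappa>0$ the ordering of \cite{HV10} can be reversed on a common quantizer,
whatever the alternative.

\begin{proposition}\label{reverse}
Let $\alpha>1$ and $\liminf n^{1/\alpha-1}\ln k>0$. There is a regular sequence
$\Pi$ for which $\bl(P,\Pi)>0$ and $\mathsf e_{1,n}\to1$.
\end{proposition}

\begin{IEEEproof}
Some interval has larger probability under $P$ than under $Q$. Split it into two
intervals, on each of which $P-Q$ has the same mass $\delta>0$. Let $w$ be $1$ on
the first, $1/12$ on the second and $1/3$ elsewhere. Then
\[
P[w]-Q[w]=5\delta/12>0,\qquad P[\ln w]-Q[\ln w]=\delta\ln(3/4)<0 .
\]
Lemmas~\ref{prop} and \ref{direct} give $\bl(P,\Pi^w)>0$. By (\ref{sizes}),
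\[
\widehat D_{1,n}-\ln\frac{\gamma k}n=\frac1{(\alpha-1)n}\sum_i\ln w(Y_i)
+\frac1n\sum_jX_j\ln X_j+o(1).
\]
The second term on the right is nonnegative. Put $\tau=n/(\varrho k)\to0$. With the
notation of Step 1 above,
$\mathsf E[X\ln X]=\nu\,\mathsf E\ln(1+X')\le\nu\ln(1+\nu)$. So the $P^n$-mean of
that term is at most
\[
\sum_jq_jt_j\ln(1+\tau t_j)\le Q[f\ln(1+\tau f)]\longrightarrow0,
\]
by the convexity of $t\ln(1+\tau t)$ and dominated convergence. Choose $y$ strictly
between $P[\ln w]/(\alpha-1)$ and $Q[\ln w]/(\alpha-1)$. The event
$\{\widehat D_{1,n}\ge y+\ln(\gamma k/n)\}$ has probability tending to $0$ under $P^n$
and to $1$ under $Q^n$. Now apply (\ref{R2}).
\end{IEEEproof}

\begin{example}
Let $P$ be uniform on $[0,1/2]$, as in an example of \cite{HV10}, and let $\alpha=2$.
Then $D=\ln2$. For $w=1_{[0,1/2]}$ and $0\le y\le1/2$ we have $I_w(1-y)=\ln2-H(y)$,
where the binary entropy satisfies $H(y)\le y\ln(e/y)\le2\sqrt{y/e}$. Hence
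$\Phi_{2,\kappa}(P)=\ln2$ for $\kappa\ge2/\sqrt e$. With $\exp(o(\sqrt n))$ cells,
Pearson's statistic has slope zero on every fine sequence. With
$\lceil4^{\sqrt n}\rceil$ cells, regular sequences bring its slope arbitrarily
close to that of the Neyman--Pearson test.
\end{example}

\section{Least favorable alternatives}

This section measures the loss that remains below the critical numbers of cells.
Fix $\alpha>0$, $\alpha\neq1$, and $\beta>1$. For $K\ge3$ we consider alternatives with
\begin{equation}
D_\beta(P,Q)\le K\,D_1(P,Q).\label{class}
\end{equation}
Since $\phi_\beta''(t)=t^{\beta-1}\phi_1''(t)$, and both functions vanish at $1$
together with their first derivatives, (\ref{class}) holds whenever
$f^{\beta-1}\le K$. The letter $C$ denotes constants that depend only on $\alpha$
and $\beta$. Theorem~\ref{worst} combines a guarantee with a matching construction.

\begin{lemma}\label{guar}
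Under (\ref{class}), $D\le(\ln\ln K+C)\,B_\alpha(P)$.
\end{lemma}

\begin{IEEEproof}
Put $s=B_\alpha(P)$ and $G(u)=P(f>e^u)$.

\emph{Step 1: two cells.} Choose $u_0\ge2$ with
$\phi_\alpha(e^{u_0})>\phi_\alpha(0)+\phi_\alpha(2)$. Let $u\ge u_0$, suppose
$p=G(u)>0$, and put $q=Q(f>e^u)\le pe^{-u}<1/2$. Convexity gives
$\phi_\alpha(1+x)\le x\phi_\alpha(2)$ for $0\le x\le1$. Hence for $r\le q$
\[
d_\alpha(r,q)\le d_\alpha(0,q)\le q\bigl(\phi_\alpha(0)+\phi_\alpha(2)\bigr)
<q\phi_\alpha(p/q)\le d_\alpha(p,q).
\]
So $d_\alpha(r,q)\ge d_\alpha(p,q)$ only for $r\ge p$. The quantizer formed by
$\{f>e^u\}$ and its complement therefore shows that
\begin{equation}
s\ge d_1(p,q)\ge q\phi_1(p/q)\ge(u-1)G(u),\qquad u\ge u_0.\label{tail}
\end{equation}

\emph{Step 2: equiprobable cells.} Let $\chi(t)=\min\{(t-1)^2,1\}$ and
$v=Q[\chi(f)]\in(0,1]$. There are $c_1,c_2>0$, depending only on $\alpha$, such that
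$\phi_\alpha\ge c_1\chi$ on $[0,\infty)$ and $\phi_1\ge c_2\phi_\alpha$ on $[0,2]$.
Take $m=\lceil4/v\rceil\le5/v$. As $Q$ has no atoms, there is a quantizer $\pi$ with
$m$ equiprobable cells such that $a_{j-1}\le f\le a_j$ on cell $j$, where
$0=a_0\le a_1\le\dots\le a_m=\infty$. Then also $a_{j-1}\le t_j\le a_j$. The total
variation of $\chi$ on $[0,\infty)$ is $2$, so
\[
D_\alpha(P_\pi,Q_\pi)\ge\frac{c_1}m\sum_j\chi(t_j)\ge c_1(v-2/m)\ge c_1v/2 .
\]
Let $D_\alpha(R,Q_\pi)\ge c_1v/2$. If all $r_j/q_j\le2$, then
$D_1(R,Q_\pi)\ge c_1c_2v/2$. Otherwise $D_1(R,Q_\pi)\ge\phi_1(2)/m\ge\phi_1(2)v/5$.
Hence $v\le Cs$.

\emph{Step 3: summation.} We have $\phi_1\le C\chi$ on $[0,e^{u_0}]$ and
$\phi_1(t)\le t\ln t$ for $t\ge1$. For any $U\ge u_0$, Step 2 and (\ref{tail}) give
\[
D\le Cv+u_0G(u_0)+\int_{u_0}^\infty G(u)\,du\le s(C+\ln U)+\int_U^\infty G(u)\,du .
\]
Since $t^\beta\le C\phi_\beta(t)$ for $t\ge e^2$, condition (\ref{class}) implies
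$G(u)\le CKDe^{-(\beta-1)u}$ for $u\ge u_0$. Take for $U$ a sufficiently large
constant multiple of $\ln K$. The last integral is then at most $D/K$, so
$(1-1/K)D\le s(\ln\ln K+C)$. As $(\ln\ln K+C)/(K-1)$ is bounded, the lemma follows.
\end{IEEEproof}

We call $k_n$ \emph{subcritical} if
\begin{equation}
\ln k=o(n^{1-1/\alpha})\ \text{ when }\alpha>1,\qquad k=o(n)\ \text{ when }\alpha<1.\label{sub}
\end{equation}

\begin{lemma}\label{bad}
For every $U>0$ there is an alternative $P$ with a nonincreasing density
$1/2\le f\le e^U$ such that $D\ge\ln U-C$, while $\bu(P,\Pi)\le1$ for every
subcritical $k_n$ and every admissible $\Pi$.
\end{lemma}

\begin{IEEEproof}
Let $c\ge2$ be a constant, depending only on $\alpha$, to be fixed below. The function
\[
F(y)=\frac1{c+\ln(1/y)},\qquad F(0)=0,
\]
is concave on $[0,1]$, with $F'(e^{-\ell})=e^\ell/(c+\ell)^2$. Define
\[
\psi(y)=F'(\max\{y,e^{-U}\}),\qquad a=Q[\psi],\qquad f=1-a+\psi .
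\]
Since $\psi\le F'$ and $F'$ decreases, every Borel set $A$ satisfies
\begin{equation}
\int_A\psi\,dQ\le F(Q(A)).\label{roc}
\end{equation}
We have $c^{-2}\le a\le1/c$, and hence $1-1/c\le f\le1+(e^U-1)/c^2\le e^U$. From
$f\ln f\ge(1-a)\ln(1-a)+\psi\ln\psi$ and $t\ln t\ge-1/e$ we obtain
\[
D\ge-\frac2e+\int_0^U\frac{\ell-2\ln(c+\ell)}{(c+\ell)^2}\,d\ell\ge\ln\frac Uc-4 .
\]
It remains to bound the slopes.

\emph{Case 1: $\alpha>1$.} Choose $\lambda_0\ge1$ such that
$e^{(1-1/\alpha)\lambda}\ge\lambda(\lambda+1)$ for $\lambda\ge\lambda_0$, and put
\[
c_0=\Bigl(\frac2{\alpha-1}\Bigr)^{1/\alpha},\qquad
c=\max\Bigl\{\lambda_0,\ c_0+1,\ \frac{4\alpha}{\alpha-1}\Bigr\}.
\]
By Theorem~\ref{main} with $\kappa=0$, it suffices to prove $B_\alpha(P,\pi)\le1$ for
every $\pi$. Write $q=\min_jq_j=e^{-\lambda}$. If $\lambda\le\lambda_0$, the convexity
of $D_1$ gives $B_\alpha(P,\pi)\le D_1(P_\pi,Q_\pi)\le a\lambda\le1$.

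Let $\lambda>\lambda_0$. Average $\psi$ over the cells, and let $g$ be the
nonincreasing rearrangement of the result. By (\ref{roc}) and the concavity of $F$,
we have $g\le F(q)/q$ and $\int_0^yg\le F(y)$ for all $y$. Let $g^*$ equal $F(q)/q$
on $[0,q]$ and $F'$ on $(q,1]$. Then $\int_0^y(g^*-g)\ge0$ for all $y$. Since
$g^{\alpha-1}$ is a nonnegative nonincreasing step function, convexity and summation
by parts give
\[
\int_0^1\bigl((g^*)^\alpha-g^\alpha\bigr)\ge\alpha\int_0^1g^{\alpha-1}(g^*-g)\ge0 .
\]
With $z=c+\lambda$ it follows that
\[
\int_0^1g^\alpha\le q^{1-\alpha}z^{-\alpha}
+\int_0^\lambda\frac{e^{(\alpha-1)\ell}}{(c+\ell)^{2\alpha}}\,d\ell
\le q^{1-\alpha}\bigl(z^{-\alpha}+c_0^\alpha z^{-2\alpha}\bigr),
\]
because the last integrand has logarithmic derivative at least $(\alpha-1)/2$. Now
$1/z+c_0/z^2\le1/(z-c_0)\le1/(\lambda+1)$. Minkowski's inequality and the choice of
$\lambda_0$ yield
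\[
\Bigl(\sum_jq_jt_j^\alpha\Bigr)^{1/\alpha}\le1+\frac{q^{1/\alpha-1}}{\lambda+1}
\le\frac{q^{1/\alpha-1}}\lambda .
\]
Let $R$ be the mixture of $Q_\pi$ and the point mass on a smallest cell, with weight
$1/\lambda$ on the latter. Then
$\sum_jr_j^\alpha q_j^{1-\alpha}\ge\lambda^{-\alpha}q^{1-\alpha}$, so
$D_\alpha(R,Q_\pi)\ge D_\alpha(P_\pi,Q_\pi)$. By convexity $D_1(R,Q_\pi)\le1$, as
required.

\emph{Case 2: $\alpha<1$.} Choose $\lambda_0\ge2$ such that
\begin{equation}
\frac\alpha2\Bigl(\frac1{\lambda(\lambda+1)}-e^{-\lambda}\Bigr)>e^{-(1-\alpha)\lambda}
\quad\text{for }\lambda\ge\lambda_0.\label{lam}
\end{equation}
Put $q_0=e^{-\lambda_0}<1/3$ and choose $c\ge2$ with $(1-1/c)^\alpha>(1-q_0)^{1-\alpha}$.
The test rejects for small values of $\widehat H=n^{-\alpha}T$. If $A$ is a union of
cells containing the fraction $r$ of the observations, H\"older's inequality gives
\begin{equation}
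\widehat H\le r^\alpha Q(A)^{1-\alpha}+(1-r)^\alpha(1-Q(A))^{1-\alpha}.\label{hol}
\end{equation}
Let $E_n$ be the complement of a largest cell. Pass to a subsequence along which
$-n^{-1}\ln\err\to\bu$, $Q(E_n)\to q$ and $P(E_n)\to p$.

(a) Suppose $q>q_0$. For large $n$ some union $A$ of cells has $q_0\le Q(A)\le1/2$.
Indeed, if the largest cell has probability at least $1/2$, take $E_n$. Otherwise add
cells in decreasing order of size until their probability reaches $1/3$. It is then
at most $2/3$, and we take this union or its complement. With $Q^n$-probability at
least $2^{-n}$ the set $A$ receives no observation, and then
$\widehat H\le(1-q_0)^{1-\alpha}$ by (\ref{hol}). On the other hand,
$|x^\alpha-y^\alpha|\le|x-y|^\alpha$ and H\"older's inequality give
\[
\widehat H\ge\sum_jq_jt_j^\alpha-\Bigl(\sum_j|X_j/n-p_j|\Bigr)^\alpha
\ge(1-1/c)^\alpha-o_P(1),
\]
since the sum in parentheses has $P^n$-mean at most $\sqrt{k/n}$. By (\ref{R2}),
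$\bu\le\ln2$.

(b) Suppose $0<q\le q_0$. Put $\lambda=\ln(1/q)$ and $r=1/\lambda>q$. By (\ref{roc}),
$p\le q+1/(\lambda+1)$. The term of the largest cell alone gives
\[
\widehat H\ge(1-p)^\alpha(1-q)^{1-\alpha}-o_P(1).
\]
If exactly $\lceil rn\rceil$ observations fall into $E_n$, then by (\ref{hol})
\[
\widehat H\le q^{1-\alpha}+(1-r)^\alpha(1-q)^{1-\alpha}+o(1).
\]
By (\ref{lam}), $r>p$, and the first constant exceeds the second by at least
$\frac\alpha2(r-p)-q^{1-\alpha}>0$. So (\ref{R2}) and (\ref{types}), applied to $E_n$
and its complement, give $\bu\le d_1(r,q)\le r\lambda=1$.

(c) Suppose $q=0$. Then $p=0$. As $t_j\le e^U$, the log-likelihood ratio of the
counts satisfies
\[
\frac1n\sum_jX_j\ln t_j\le\frac Un\sum_i1_{E_n}(Y_i)-\ln(1-Q(E_n))=o_P(1).
\]
Thus, for each $\eps>0$, an event defined by the counts with $P^n$-probability at
least $\mathsf p$ has $Q^n$-probability at least $(\mathsf p-o(1))e^{-\eps n}$. Hence
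$\bu=0$.
\end{IEEEproof}

\begin{theorem}\label{worst}
Let $\alpha>0$, $\alpha\ne1$, $\beta>1$, and let $k_n\to\infty$ satisfy (\ref{sub}).
Let $S_\alpha(P)$ be the supremum over admissible sequences of either the lower or
the upper slope. There is a constant $C=C(\alpha,\beta)$ such that for all $K\ge3$
\[
\Bigl|\,\sup_P\frac{D_1(P,Q)}{S_\alpha(P)}-\ln\ln K\Bigr|\le C,
\]
where $P$ runs through the alternatives satisfying \textbf{A1} and (\ref{class}). The
same holds when (\ref{class}) is replaced by $f\le K$.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{fixed} gives $S_\alpha(P)\ge B_\alpha(P)$, so the upper bound is
Lemma~\ref{guar}. For the lower bound take $U=(\ln K)/(\beta-1)$ in Lemma~\ref{bad}.
The resulting $P$ satisfies (\ref{class}), $S_\alpha(P)\le1$ and $D\ge\ln\ln K-C$. For
the class $f\le K$ use both arguments with $\beta=2$.
\end{IEEEproof}

The scales in (\ref{sub}) cannot be increased. If $n^{1/\alpha-1}\ln k\to\infty$ for
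$\alpha>1$, or $k/n\to\infty$ for $\alpha<1$, Theorem~\ref{main} gives
$D_1(P,Q)/S_\alpha(P)=1$ for every alternative.

\section{Unknown alternatives}

In a test of fit the alternative is not known. The slope $B_\alpha(P)$ can
nevertheless be reached, by the device of Berk and Jones \cite{BJ} of keeping the
most significant of several statistics. List as $\pi^{(1)},\pi^{(2)},\dots$ the
quantizers whose cells are finite unions of dyadic intervals. Let $L_{n,i}$ be the
exact $p$-value of the statistic of order $\alpha$ computed from $\pi^{(i)}$.

\begin{proposition}
For every $\alpha>0$, the test that rejects for small values of $\min_{i\le n}L_{n,i}$
has lower slope at least $B_\alpha(P)$ at every $P$ satisfying \textbf{A1}.
\end{proposition}

\begin{IEEEproof}
The cells of any quantizer can be approximated in $Q$-measure, and hence in
$P$-measure, by the cells of quantizers in the list. By compactness of the simplex,
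$B_\alpha(P,\pi)$ is lower semicontinuous in $(P_\pi,Q_\pi)$. So for $b<B_\alpha(P)$
there is $i$ with $b<B_\alpha(P,\pi^{(i)})$. The proof of Lemma~\ref{fixed} shows that
$\{L_{n,i}\le e^{-nb}\}$ is typical. On the other hand,
$Q^n(\min_{i\le n}L_{n,i}\le e^{-nb})\le ne^{-nb}$.
\end{IEEEproof}

For instance, one test built from Pearson statistics alone has efficiency at least
$1/(\ln\ln K+C)$, simultaneously for all $K\ge3$ and all alternatives with $f\le K$.
The very fine quantizers $\Pi^w$ serve a different purpose: they mark the point at
which inefficiency theorems for unequal cells cease to hold.

For $0<\alpha<1$ our results are less complete than for $\alpha>1$. When $k=o(n)$ we
have determined the worst case but not the optimal slope at each alternative, and we
have not determined the optimal slope when $k/n$ has a finite positive limit.

\section{Appendix: Relations to earlier work}

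The model of \cite{HV10} allows arbitrary sequences of discrete alternatives and
assumes $k\le n$. Here the alternatives are quantizations of one distribution $P$, $k$
is unrestricted, and $D_\alpha(P,Q)$ may be infinite. For equiprobable cells,
\cite{HV08,HV10} also identify the subexponential rate of the level, which
Theorem~\ref{main} does not address.

Lemma~\ref{fixed} is the classical method of types. Lemma~\ref{spike} goes back to
Hoeffding \cite{Hoe} for $\alpha=2$, and to the information diagrams of
\cite{HT,HV08} for equiprobable cells.

That one overloaded cell can govern the tail of a statistic of order $\alpha>1$ is
known from \cite{QR,HV08}. Huang and Meyn \cite{HM} use this effect for Pearson's
statistic with equiprobable cells in a range of $k$ between $n$ and $n^2$. It is also
known that sparse unequal cells give Pearson's statistic a linear component, which
affects its power and can make it biased \cite{Hol,Hab}. The sequences $\Pi^w$ use
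this component to imitate the Neyman--Pearson test. The new points are the exact
balance (\ref{Phi}) between the two effects and the converse over all quantizers.

Jain, Nayak and Su \cite{JNS} showed that the information divergence from the uniform
distribution on $N$ points can exceed $\max_AP(A)\ln(P(A)/Q(A))$ by a factor of order
$\ln\ln N$, and they proved a matching upper bound. Their extremal distribution has
essentially the shape of $F$, and the integration of (\ref{tail}) is a version of their
upper bound. Losses of divergence caused by a limited number of cells are studied in
\cite{BNOP,PJL}. Lemma~\ref{bad} does not follow from these results, because it covers
quantizers that retain almost all of the divergence. For such quantizers the loss is
caused by the statistic.

\end{document}
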